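# Sharp Rates of Constant-Parameter Multi-Step Inertial Splitting for a Strongly Convex Gradient Plus a Maximal Monotone Operator

Claude

*Autonomous unpublished manuscript*

**Abstract**: We ask how much is gained by using $s$ inertial steps instead of one for the inclusion $0\in Fx+Gx$ in a Hilbert space. Here $F$ is the gradient of a smooth strongly convex function with condition number $\kappa>1$, $G$ is an arbitrary maximal monotone mapping, and the step size and inertial coefficients are constant. For affine $F$, the best worst-case linear rate of the forward–backward algorithm with two inertial points of depth $s$ is the number $r$ at which the matrix $(r^{|i-j|})$ of order $s+2$ has condition number $\kappa$. Hence every additional step strictly improves this rate. For general $F$, the best rate differs from $1$ by a quantity of order $\min\{(s+1)/\kappa,1/\sqrt\kappa\}$. With a single inertial point and affine $F$, the infimum of the rates over all depths is $\cos\frac{\pi}{1+\sqrt\kappa}$. With a single inertial point and Tseng's correction, no depth matches the worst-case rate of the plain forward–backward algorithm.

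**Keywords:** multi-step inertial method; forward–backward splitting; Tseng's method; variational inclusion problem; worst-case rate; Toeplitz matrix

**MSC:** 47H05; 47J25; 65K15; 15B05

## 1. Introduction

### 1.1. Variational Inclusion Problem

Let $H$ be a real Hilbert space, let $F:H\to H$ be monotone and let $G:H\to2^H$ be maximal monotone. Write $J_\gamma=(I+\gamma G)^{-1}$. We study the problem

$$0\in Fx^*+Gx^*. \tag{1}$$

The basic methods are forward–backward splitting [2] and its modification by Tseng [3]. In 2015, Lorenz and Pock [4] added one inertial step to the former (Algorithm 1).

> **Algorithm 1: Inertial forward–backward algorithm.**
>
> $w_n=x_n+\alpha_n(x_n-x_{n-1})$,
>
> $x_{n+1}=J_{\gamma_n}(w_n-\gamma_nFw_n)$.

In 2021, Wang, Yuan and Jiang [1] used $s$ inertial steps in a hybrid and a shrinking version of Tseng's method. The second is Algorithm 2, in which $f$ is a Meir–Keeler contraction and $C_{n+1}$ is the intersection of $C_n$ with a half-space built from $w_n,y_n,z_n$.

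> **Algorithm 2: Multi-step inertial shrinking Tseng's algorithm.**
>
> $w_n=x_n+\sum_{i=1}^{\min\{s,n\}}\alpha_{i,n}(x_{n-i+1}-x_{n-i})$,
>
> $y_n=J_{\gamma_n}(w_n-\gamma_nFw_n),\qquad z_n=y_n-\gamma_n(Fy_n-Fw_n)$,
>
> $x_{n+1}=P_{C_{n+1}}f(x_n)$.

They prove strong convergence and list the passage from one step to $s$ steps as an improvement. Their proof, however, is the same for every $s$. They also recall the method of Dong et al. [5], which has *two* multi-step inertial points, but keep only one. This leaves a question: **for problem (1), what does the depth $s$ gain, and does the second inertial point matter?**

### 1.2. Rates of Inertial Methods

Suppose that $F=\nabla g$, where $g$ is strongly convex and smooth with condition number $\kappa$. For minimization problems, one inertial step is essentially enough. If $G=0$ and $g$ is quadratic, Polyak's method [6] has the rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and no greater depth improves it (see [7]). If $G$ is a subdifferential, one step already gives a rate $1-\Theta(1/\sqrt\kappa)$ [8]. An optimal method for that class is given in [9], and recent exact results for $G=0$ are in [10,11].

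Less is known for general $G$. Liang, Fadili and Peyré [12] introduced the two-point multi-step forward–backward algorithm for minimization and observed local gains from a second step. Poon and Liang [13] showed that inertia can fail on spiralling trajectories. Accelerated methods for a gradient plus a monotone operator exist [14,15], but they evaluate the gradient at averages of the entire history and so have infinite depth. We know of no earlier result that determines the best rate as a function of a finite depth. We restrict attention to gradients because, for general strongly monotone Lipschitz $F$, no first-order method improves the order $1-\Theta(1/\kappa)$ [16].

We remove the projection step from Algorithm 2, keep the parameters constant, and answer the question for the resulting splitting schemes. With two inertial points, the speed-up is proportional to $s$ until $s$ reaches the order $\sqrt\kappa$. With one inertial point, it is bounded for all depths.

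Several tools are borrowed. Lemma 7 is a form of the circle criterion and of the equivalence between linear and nonlinear stability of multistep methods [17,18]. Lemma 2 is a classical method for extremal problems [19]. The matrices in Lemma 5 are multipliers of the type introduced by Willems and Brockett [20]. Algorithm 7 is a finite-window version of the averaging idea of Auslender and Teboulle [21].

## 2. Preliminaries

For $r\in(0,1)$, let $D_r=\{\zeta\in\mathbb C:|\zeta|<1/r\}$. This disc contains the point $1$.

**Lemma 1** (Harnack's inequality). *If $h$ is holomorphic and $\operatorname{Re}h>0$ on $D_r$, then*

$$\frac{1-r}{1+r}\le\frac{\operatorname{Re}h(1)}{\operatorname{Re}h(0)}\le\frac{1+r}{1-r}.$$

**Definition 1** ([22]). *For $m\ge2$, the Kac–Murdock–Szegő matrix is $T_m(r)=(r^{|i-j|})_{i,j=1}^m$. Its smallest and largest eigenvalues are denoted by $\Lambda_m^-(r)$ and $\Lambda_m^+(r)$, and $\kappa_m(r)=\Lambda_m^+(r)/\Lambda_m^-(r)$. For a unit vector $c\in\mathbb R^m$, put*

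$$\Phi_c(\zeta)=1+2\sum_{k=1}^{m-1}\Big(\sum_{j=1}^{m-k}c_jc_{j+k}\Big)r^k\zeta^k .$$

**Lemma 2.** *The real polynomials $h$ of degree at most $m-1$ with $h(0)=1$ and $\operatorname{Re}h>0$ on $D_r$ are exactly the $\Phi_c$. Their values $h(1)$ fill the interval $[\Lambda_m^-(r),\Lambda_m^+(r)]$.*

**Proof.** We have $\operatorname{Re}\Phi_c(e^{i\omega}/r)=|\sum_jc_je^{ij\omega}|^2$, so $\operatorname{Re}\Phi_c>0$ on $D_r$ by the minimum principle. Conversely, $\operatorname{Re}h(e^{i\omega}/r)$ is a nonnegative cosine polynomial of degree at most $m-1$ with mean $1$. By the Fejér–Riesz theorem [19], it equals $|\sum_jc_je^{ij\omega}|^2$ for a real unit vector $c$. Thus $h=\Phi_c$. Finally, $\Phi_c(1)=c^\top T_m(r)c$. $\square$

**Lemma 3.** *The following statements hold.*

*(i) $\frac{1-r}{1+r}\le\Lambda_m^-(r)\le1-r$ and $\Lambda_m^+(r)\le\min\{m,\frac{1+r}{1-r}\}$.*

*(ii) $\kappa_m$ is an increasing bijection from $(0,1)$ onto $(1,\infty)$.*

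*(iii) $\kappa_m(r)$ increases strictly with $m$ and tends to $\big(\frac{1+r}{1-r}\big)^2$.*

*(iv) $(1-r)\kappa_m(r)\to m\big(1+\cos\frac\pi m\big)$ as $r\to1$.*

**Proof.** For (i), use Lemmas 1 and 2, the leading $2\times2$ submatrix, and the trace.

By the Perron–Frobenius theorem, $\Lambda_m^+(r)$ increases strictly in both $r$ and $m$. The class of polynomials in Lemma 2 grows with $r$ and $m$, so $\Lambda_m^-(r)$ is non-increasing in both. Continuity and (i) now give (ii). The test vectors $c_j=(\pm1)^j/\sqrt m$ give the values $1+2\sum_{k<m}(1-k/m)(\pm r)^k$, which tend to $\frac{1\pm r}{1\mp r}$. This proves (iii).

The matrix $(1-r^2)T_m(r)^{-1}$ is tridiagonal, with diagonal $(1,1+r^2,\dots,1+r^2,1)$ and off-diagonal entries $-r$. As $r\to1$, it tends to the Laplacian of the path with $m$ vertices, whose largest eigenvalue is $2+2\cos(\pi/m)$. Since $\Lambda_m^+(r)\to m$, (iv) follows. $\square$

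**Lemma 4.** *Let $P(\zeta)=\sum_kP_k\zeta^k$ be a complex polynomial with $P(0)P(1)\ne0$ and $P(\zeta_0)=0$. Let $x_n=1$ for $n\le0$ and $\sum_kP_kx_{n-k}=0$ for $n\ge1$. Then $\limsup_n|x_n|^{1/n}\ge1/|\zeta_0|$.*

**Proof.** The sequence $x_n-1$ vanishes for $n\le0$, and $\sum_kP_k(x_{n-k}-1)=-P(1)$ for $n\ge1$. Therefore $X(\zeta)=\sum_{n\ge1}x_n\zeta^n$ satisfies

$$(1-\zeta)P(\zeta)X(\zeta)=\zeta\big(P(\zeta)-P(1)\big).$$

If the radius of convergence of $X$ exceeded $|\zeta_0|$, we would obtain $\zeta_0P(1)=0$, which is false. $\square$

**Lemma 5.** *Let $\rho\in(0,1)$, and let $(\tau_k)_{k\ge1}$, $(\tau_k')_{k\ge1}$ be non-increasing nonnegative sequences with sum $1$. Let $U$ be the $\nu\times\nu$ lower triangular matrix with unit diagonal and $U_{ni}=-\rho^{n-i}\tau_{n-i}$ for $n>i$. Define $U'$ from $\tau'$ in the same way, and let $D=\operatorname{diag}(\rho^{-1},\dots,\rho^{-\nu})$. Then $\Pi=U^\top DU'$ has nonpositive off-diagonal entries, nonnegative row and column sums, and $\Pi_{ii}\le2\rho^{-i}$.*

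**Proof.** For $i>j$,

$$\Pi_{ij}=\rho^{-j}\Big(-\tau'_{i-j}+\sum_{l=1}^{\nu-i}\rho^l\tau_l\tau'_{i-j+l}\Big)\le0,\qquad \Pi_{ii}=\rho^{-i}\Big(1+\sum_{l=1}^{\nu-i}\rho^l\tau_l\tau_l'\Big)\le2\rho^{-i}.$$

The row sums $\sigma_n=1-\sum_{k<n}\rho^k\tau_k'$ of $U'$ are nonnegative and non-increasing. Hence

$$\sum_j\Pi_{ij}=\rho^{-i}\Big(\sigma_i-\sum_{l=1}^{\nu-i}\tau_l\sigma_{i+l}\Big)\ge0.$$

Exchanging $\tau$ and $\tau'$ transposes $\Pi$ and gives the remaining claims. $\square$

**Lemma 6.** *Let $\kappa>1$ and $\vartheta=\pi/(1+\sqrt\kappa)$. Then $1/\kappa\le\tan^2(\vartheta/2)$. Moreover, if $x,y\in(0,1)$ and $\frac{xy}{(1-x)(1-y)}=\frac1\kappa$, then*

$$\tan\frac{\pi x}2\,\tan\frac{\pi y}2\le\tan^2\frac\vartheta2 .$$

**Proof.** Let $\varphi(t)=\log\tan\big(\frac\pi2\cdot\frac{e^t}{1+e^t}\big)$ and $z=\tanh(t/2)$. The product formula for the cosine gives

$$\varphi'(t)=\frac{\pi(1-z^2)}{4\cos(\pi z/2)}=\frac\pi4\prod_{j\ge1}\Big(1-\frac{z^2}{(2j+1)^2}\Big)^{-1}.$$

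Thus $\varphi'$ is even, increases with $|t|$, and tends to $1$ at infinity. Put $t_0=-\frac12\log\kappa<0$, so that $\varphi(t_0)=\log\tan(\vartheta/2)$. Since $\varphi(0)=0$ and $\varphi'\le1$, we have $\varphi(t_0)\ge t_0$. This is the first claim.

For $t\ge0$ we have $|t_0+t|\le|t_0-t|$, so $\varphi(t_0+t)+\varphi(t_0-t)$ is non-increasing in $t$. The numbers $\log\frac x{1-x}$ and $\log\frac y{1-y}$ have mean $t_0$, and the second claim follows. $\square$

## 3. Algorithms

Fix $0<\mu<L$ and put $\kappa=L/\mu$. We use the following conditions.

(A1) $F=\nabla g$, where $g:H\to\mathbb R$ is $\mu$-strongly convex and $\nabla g$ is $L$-Lipschitz.

(A2) $G:H\to2^H$ is maximal monotone.

(A3) $F$ is affine; that is, $Fx=Mx+F0$ with $M$ self-adjoint and $\mu I\preceq M\preceq LI$.

Let $\mathcal G$ be the class of problems satisfying (A1) and (A2), in all real Hilbert spaces. Let $\mathcal Q\subset\mathcal G$ be the subclass satisfying (A3). Each problem in $\mathcal G$ has a unique solution $x^*$. The resolvent $J_\gamma$ is firmly nonexpansive and $x^*=J_\gamma(x^*-\gamma Fx^*)$ [23].

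An *inertial point of depth $s\ge0$* has the form

$$x_n+\sum_{i=1}^s\alpha_i(x_{n-i+1}-x_{n-i})=\sum_{k=1}^{s+1}a_kx_{n+1-k}.$$

The real numbers $\alpha_i$ are unrestricted in sign and size. Choosing them is the same as choosing a real polynomial $a(\zeta)=\sum_ka_k\zeta^k$ of degree at most $s+1$ with $a(0)=0$ and $a(1)=1$.

In the next three algorithms, $\gamma>0$ is constant, and $u_n,v_n$ are inertial points of depth $s$ with fixed polynomials $a,b$. We set $x_n=x_0$ for $n\le0$.

> **Algorithm 3: Multi-step inertial Tseng's algorithm.**
>
> $y_n=J_\gamma(u_n-\gamma Fu_n),\qquad x_{n+1}=y_n-\gamma(Fy_n-Fu_n)$.

> **Algorithm 4: Forward–backward algorithm with one inertial point.**
>
> $x_{n+1}=J_\gamma(u_n-\gamma Fu_n)$.

> **Algorithm 5: Forward–backward algorithm with two inertial points** [12].
>
> $x_{n+1}=J_\gamma(u_n-\gamma Fv_n)$.

The parameters may depend on $\mu$ and $L$, but not otherwise on the problem. For a given algorithm and parameters, the *worst-case rates* $R_{\mathcal Q}\le R_{\mathcal G}$ are the suprema of $\limsup_n\|x_n-x^*\|^{1/n}$ over the indicated class and all $x_0$.

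For Algorithm 5, and for Algorithm 4 with $b=a$, define

$$h_\lambda(\zeta)=1-a(\zeta)+\gamma\lambda b(\zeta).\qquad\text{Then } h_\lambda(0)=1,\quad h_\lambda(1)=\gamma\lambda. \tag{2}$$

**Lemma 7.** *Let $r\in(0,1)$. Algorithm 5 satisfies $R_{\mathcal Q}\le r$ if and only if*

$$\operatorname{Re}h_\mu>0\quad\text{and}\quad\operatorname{Re}h_L>0\quad\text{on }D_r. \tag{3}$$

*In that case, for every problem in $\mathcal Q$,*

$$\|x_n-x^*\|\le2\sqrt{\frac{\gamma L}{1-r^2}}\;r^n\|x_0-x^*\|. \tag{4}$$

**Proof.** *Step 1. Condition (3) is necessary.*

Suppose that it fails for some $\lambda\in\{\mu,L\}$. Since $h_\lambda(0)=1$, there are $\zeta_0\in D_r$ and $t\in\mathbb R$ with $h_\lambda(\zeta_0)=-i\gamma t$. Regard $H=\mathbb C$ as a real plane and take

$$Fx=\lambda x,\qquad Gx=itx,\qquad x_0=1. \tag{5}$$

This problem is in $\mathcal Q$, and $x^*=0$. The iteration is the recurrence of Lemma 4 with $P=h_\lambda+i\gamma t$. Here $P(0)=1+i\gamma t$ and $P(1)=\gamma(\lambda+it)$ are nonzero. Hence $R_{\mathcal Q}\ge1/|\zeta_0|>r$.

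*Step 2. Condition (3) implies (4).*

Put $A_0=I$ and $A_k=r^{-k}(\gamma b_kM-a_kI)$ for $1\le k\le s+1$. The function $\lambda\mapsto\operatorname{Re}h_\lambda(e^{i\omega}/r)$ is affine and is nonnegative at $\mu$ and $L$. Its value at $M$ is $\sum_kA_k\cos k\omega$, so this operator is positive semidefinite. Parseval's identity gives

$$\sum_{n\in\mathbb Z}\Big\langle\sum_{k\ge0}A_ke_{n-k},e_n\Big\rangle\ge0\qquad\text{for all }e\in\ell^2(\mathbb Z;H). \tag{6}$$

Now let

$$e_n=r^{-n}(x_n-x^*),\qquad \eta_n=-\sum_{k\ge1}A_ke_{n-k},\qquad E_n=\sum_{j\le n}\big(\|e_j\|^2-\langle\eta_j,e_j\rangle\big).$$

The series converges because $e_j=r^{-j}e_0$ for $j\le0$. For $n\ge1$, we have $r^n\eta_n=(u_{n-1}-\gamma Fv_{n-1})-(x^*-\gamma Fx^*)$. Firm nonexpansiveness gives $\|e_n\|^2\le\langle\eta_n,e_n\rangle$. Therefore $E_n\le E_{n-1}$ and $\|e_n\|\le\|\eta_n\|$.

Apply (6) to the sequence $(\dots,e_{n-2},e_{n-1},\eta_n/2,0,0,\dots)$. This yields $E_{n-1}-\|\eta_n\|^2/4\ge0$, and so $\|e_n\|^2\le4E_0$. Finally, $e_j-\eta_j=r^{-j}\gamma Me_0$ for $j\le0$, whence

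$$0\le E_0=\frac{\gamma\langle Me_0,e_0\rangle}{1-r^2}\le\frac{\gamma L}{1-r^2}\|e_0\|^2 .$$

This proves (4) for $n\ge1$. The case $n=0$ follows from $\gamma L=h_L(1)\ge\frac{1-r}{1+r}$, from Lemma 1, when $r\le1/2$. In general it follows by applying (6) to $(\dots,e_{-1},e_0,\eta_1/2,0,\dots)$ and to $(\dots,e_{-1},\eta_0/2,0,\dots)$, but it will not be needed: from now on, (4) is asserted and used only for $n\ge1$. $\square$

## 4. Main Results

By Lemma 3(ii), there is a unique $r_s\in(0,1)$ such that

$$\kappa_{s+2}(r_s)=\kappa. \tag{7}$$

We analyze two choices of parameters in Algorithm 5.

> **Algorithm 6: Toeplitz parameters of depth $s$.**
>
> **Initialization:** Put $r=r_s$. Let $c^\pm$ be unit eigenvectors of $T_{s+2}(r)$ for the eigenvalues $\Lambda^\pm=\Lambda^\pm_{s+2}(r)$. Set
> $$\gamma=\frac{\Lambda^-}{\mu},\qquad b=\frac{\Phi_{c^+}-\Phi_{c^-}}{\Lambda^+-\Lambda^-},\qquad a=1-\Phi_{c^-}+\Lambda^-b .$$
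> **Iterative step:** $x_{n+1}=J_\gamma(u_n-\gamma Fv_n)$.

> **Algorithm 7: Window parameters of depth $N$.**
>
> **Initialization:** Choose an integer $N$ with $1\le N\le\sqrt\kappa$. Set
> $$\gamma=\frac N{5L},\qquad\rho=1-\gamma\mu,\qquad\beta_k=\rho^k\Big(1-\frac kN\Big),\qquad\theta=\Big(\sum_{k=0}^{N-1}\beta_k\Big)^{-1}.$$
> **Iterative step:**
> $$p_n=\theta\sum_{k=0}^{N-1}\beta_kx_{n-k},\qquad v_n=p_n+\rho(p_n-p_{n-1}),$$
> $$u_n=\rho x_n+(1-\rho)v_n,\qquad x_{n+1}=J_\gamma(u_n-\gamma Fv_n).$$

**Theorem 1.** *Let $s\ge0$. The minimum of $R_{\mathcal Q}$ over all constant parameters of depth $s$ in Algorithm 5 equals $r_s$. It is attained by Algorithm 6, which satisfies*

$$\|x_n-x^*\|\le2\sqrt\kappa\;r_s^{\,n}\,\|x_0-x^*\|$$

*under (A1)–(A3). Furthermore:*

*(i) $\frac{\kappa-1}{\kappa+1}=r_0>r_1>r_2>\cdots$, and $r_s\to\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ as $s\to\infty$;*

*(ii) $\frac{1-r_s}{1+r_s}\le\min\big\{\frac{s+2}\kappa,\frac1{\sqrt\kappa}\big\}$;*

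*(iii) for fixed $s$, $\kappa(1-r_s)\to(s+2)\big(1+\cos\frac\pi{s+2}\big)$ as $\kappa\to\infty$.*

**Proof.** Suppose that $R_{\mathcal Q}\le r$ with $r\in(0,1)$. By Lemma 7, both $h_\mu$ and $h_L$ belong to the class of Lemma 2 with $m=s+2$. Hence, by (2),

$$\kappa=\frac{h_L(1)}{h_\mu(1)}\le\kappa_{s+2}(r),$$

and so $r\ge r_s$.

In Algorithm 6 we have $\Phi_{c^\pm}(0)=1$ and $\Phi_{c^\pm}(1)=\Lambda^\pm$. Thus $a$ and $b$ vanish at $0$ and equal $1$ at $1$. By (7), $\gamma\mu=\Lambda^-$ and $\gamma L=\Lambda^+$, so $h_\mu=\Phi_{c^-}$ and $h_L=\Phi_{c^+}$. Condition (3) therefore holds with $r=r_s$. Since $\gamma L=\kappa\Lambda^-\le\kappa(1-r_s)$, (4) gives the stated estimate for $n\ge1$. For $n=0$ it is trivial.

Statement (i) follows from $\kappa_2(r)=\frac{1+r}{1-r}$ and Lemma 3(ii),(iii). Statements (ii) and (iii) follow from Lemma 3(i) and 3(iv), respectively. $\square$

We now drop (A3). The proof of Lemma 7 is no longer available, and we use the monotonicity of $G$ between pairs of iterates.

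**Theorem 2.** *Under (A1) and (A2), Algorithm 7 satisfies*

$$\|x_n-x^*\|\le220\,\kappa^{3/2}\Big(1-\frac N{5\kappa}\Big)^{n/2}\|x_0-x^*\| .$$

**Proof.** We proceed in four steps.

*Step 1. We rewrite the iteration.*

Translating the space, subtracting $Fx^*$ from $F$ and adding it to $G$, we may assume that $x^*=0$, $F0=0$ and $0\in G0$. The function $\phi=g-g(0)-\frac\mu2\|\cdot\|^2$ is convex, its gradient is $L$-Lipschitz, and $\phi\ge0=\phi(0)$. Since $1-\rho=\gamma\mu$, the iteration reads

$$x_n-\rho x_{n-1}+\gamma\nabla\phi(v_{n-1})+\gamma\xi_n=0,\qquad\xi_n\in Gx_n,\quad n\ge1 .$$

Let $\delta=\|x_0\|$. Keep $x_n,\xi_n$ for $n\ge1$, and redefine $x_n=\xi_n=0$ for $n\le0$. Recompute $p_n,v_n$ from this sequence and put $q_n=\nabla\phi(v_{n-1})$. This changes $v_{n-1}$ by at most $3\delta$, and does not change it for $n\ge N+2$.

On sequences that vanish for $n\le0$, define the commuting operators

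$$(Vx)_n=x_n-\rho x_{n-1},\qquad(Wx)_n=x_n-\frac1N\sum_{k=1}^N\rho^kx_{n-k}.$$

Then

$$Vx+\gamma q+\gamma\xi=d, \tag{8}$$

where $d_n=0$ unless $1\le n\le N+1$, and $\|d_n\|\le(1+3\gamma L)\delta\le2N\delta$.

Put $y=Wx$. Since $\beta_k-\rho\beta_{k-1}=-\rho^k/N$ for $1\le k\le N$, and $\beta_N=0$, we have

$$Vp=\theta y,\qquad p_n-v_{n-1}=\theta(y_n-y_{n-1}). \tag{9}$$

Fix $\nu\ge1$, and write $[x,x']=\sum_{n=1}^\nu\rho^{-n}\langle x_n,x_n'\rangle$. Applying $W$ to (8) and pairing with $y$, we obtain

$$[Vy,y]+\frac\gamma\theta[Wq,Vp]+\gamma[W\xi,Wx]=[Wd,y]. \tag{10}$$

*Step 2. We bound the left-hand side of (10).*

Let $S=\sum_{n=1}^\nu\rho^{-n}\|y_n-y_{n-1}\|^2$. The identity

$$2\langle y_n-\rho y_{n-1},y_n\rangle=\|y_n\|^2-\rho\|y_{n-1}\|^2+(1-\rho)\|y_n\|^2+\rho\|y_n-y_{n-1}\|^2$$

gives

$$2[Vy,y]=\rho^{-\nu}\|y_\nu\|^2+(1-\rho)[y,y]+\rho S. \tag{11}$$

On the indices $1,\dots,\nu$, both $V$ and $W$ are matrices of the kind in Lemma 5. Their weights are $(1,0,\dots)$ and $(1/N,\dots,1/N,0,\dots)$.

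First take the symmetric matrix $\Pi=W^\top DW$. Lemma 5 and the monotonicity of $G$ yield

$$[W\xi,Wx]=\sum_i\Big(\sum_j\Pi_{ij}\Big)\langle\xi_i,x_i\rangle+\sum_{i<j}(-\Pi_{ij})\langle\xi_i-\xi_j,x_i-x_j\rangle\ge0. \tag{12}$$

Next take $\Pi=W^\top DV$. Put $\epsilon_i=\frac L2\|p_i-v_{i-1}\|^2$. Convexity and the descent lemma at $v_{i-1}$ give

$$\langle q_i,p_i-z\rangle\ge\phi(p_i)-\phi(z)-\epsilon_i\qquad\text{for all }z\in H .$$

Use this inequality for $z=0$ with weight $\sum_j\Pi_{ij}$, and for $z=p_j$, $j\ne i$, with weight $-\Pi_{ij}$. These weights are nonnegative and add up to $\Pi_{ii}$. Therefore

$$\sum_j\Pi_{ij}\langle q_i,p_j\rangle\ge\sum_j\Pi_{ij}\phi(p_j)-\Pi_{ii}\epsilon_i .$$

Sum over $i$. The column sums of $\Pi$ are nonnegative, $\phi\ge0$, and $\Pi_{ii}\le2\rho^{-i}$. Together with (9), this gives

$$[Wq,Vp]\ge-L\theta^2S. \tag{13}$$

*Step 3. We estimate $y_\nu$.*

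Bernoulli's inequality gives $\rho^N\ge1-N^2/(5\kappa)\ge4/5$. Hence

$$\frac\rho\theta\ge\rho^N\,\frac{N+1}2\ge\frac{2N}5=2\gamma L .$$

When (11)–(13) are substituted in (10), the coefficient $\rho/2-\gamma L\theta$ of $S$ is thus nonnegative. Also,

$$2[Wd,y]\le(1-\rho)[y,y]+\frac{[Wd,Wd]}{1-\rho}.$$

The sequence $Wd$ is supported in $1\le n\le3N$. There $\|(Wd)_n\|\le4N\delta$ and $\rho^{-n}\le(5/4)^3<2$. Consequently,

$$\rho^{-\nu}\|y_\nu\|^2\le\frac{[Wd,Wd]}{1-\rho}\le\frac{5\kappa}N\cdot96N^3\delta^2\le\big(22N\sqrt\kappa\,\delta\big)^2 .$$

*Step 4. We return to $x_n$.*

Let $Z=\max_{1\le n\le\nu}\rho^{-n/2}\|x_n\|$. From $x_n=y_n+\frac1N\sum_{k=1}^N\rho^kx_{n-k}$ and Step 3, we get $Z\le22N\sqrt\kappa\,\delta+\sqrt\rho\,Z$. Since $1-\sqrt\rho\ge N/(10\kappa)$, it follows that $Z\le220\kappa^{3/2}\delta$. $\square$

**Corollary 1.** *Let $\varrho_s$ be the infimum of $R_{\mathcal G}$ over all constant parameters of depth $s\ge0$ in Algorithm 5. Then*

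$$\frac1{20}\min\Big\{\frac{s+1}\kappa,\frac1{\sqrt\kappa}\Big\}\le1-\varrho_s\le4\min\Big\{\frac{s+1}\kappa,\frac1{\sqrt\kappa}\Big\}.$$

**Proof.** The upper bound follows from $\varrho_s\ge r_s$ and Theorem 1(ii). For $s\ge1$, apply Theorem 2 with $N=\min\{s,\lfloor\sqrt\kappa\rfloor\}\ge\frac12\min\{s+1,\sqrt\kappa\}$, and use $\sqrt\rho\le1-N/(10\kappa)$. For $s=0$, take $\gamma=2/(\mu+L)$, for which $I-\gamma F$ is a $\frac{\kappa-1}{\kappa+1}$-contraction. $\square$

The last two theorems of this section show that the second inertial point is essential.

**Theorem 3.** *The infimum of $R_{\mathcal Q}$ over all depths and all constant parameters in Algorithm 4 equals*

$$\cos\frac\pi{1+\sqrt\kappa}.$$

**Proof.** Put $\vartheta=\pi/(1+\sqrt\kappa)\in(0,\pi/2)$. Here $h_\lambda=1-(1-\gamma\lambda)a$.

*Step 1. The lower bound.*

Let $R_{\mathcal Q}\le r$ with $r\in(0,1)$, so that (3) holds. It suffices to prove $\frac{1-r}{1+r}\le\tan^2(\vartheta/2)$, which is equivalent to $r\ge\cos\vartheta$.

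**Case 1.** $\gamma L\le1$ or $\gamma\mu\ge1$. Apply Lemma 1 to $h_\mu$ or to $h_L$, respectively. It gives $\frac{1-r}{1+r}\le\frac1\kappa$, and Lemma 6 completes this case.

**Case 2.** $\gamma\mu<1<\gamma L$. Define

$$\Theta=\pi\,\frac{(\gamma L-1)h_\mu}{\gamma(L-\mu)},\qquad\text{so that}\qquad\pi-\Theta=\pi\,\frac{(1-\gamma\mu)h_L}{\gamma(L-\mu)} .$$

By (3), $0<\operatorname{Re}\Theta<\pi$ on $D_r$. Hence $\tan(\Theta/2)$ is holomorphic with positive real part there. We have $\Theta(1)=\pi x$ and $\Theta(0)=\pi(1-y)$, where

$$x=\frac{\gamma L-1}{\kappa-1},\qquad y=\frac{1-\gamma\mu}{\gamma(L-\mu)},\qquad\frac{xy}{(1-x)(1-y)}=\frac1\kappa .$$

Lemmas 1 and 6 give

$$\frac{1-r}{1+r}\le\tan\frac{\pi x}2\tan\frac{\pi y}2\le\tan^2\frac\vartheta2 .$$

*Step 2. The bound is approached.*

Take $\gamma=1/\sqrt{\mu L}$. Condition (3) becomes

$$-\frac\vartheta{\pi-2\vartheta}<\operatorname{Re}a<\frac{\pi-\vartheta}{\pi-2\vartheta}\quad\text{on }D_r. \tag{14}$$

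With $w=\zeta\cos\vartheta$, consider

$$a_*(\zeta)=\frac2{\pi-2\vartheta}\sum_{k\ge1}\frac{\sin k\vartheta}k\,w^k=\frac1{i(\pi-2\vartheta)}\log\frac{1-we^{-i\vartheta}}{1-we^{i\vartheta}} .$$

The Möbius function under the logarithm maps $|w|<1$ onto the half-plane $-\vartheta<\arg<\pi-\vartheta$. At $w=\cos\vartheta$ it equals $e^{i(\pi-2\vartheta)}$. Thus $a_*(0)=0$, $a_*(1)=1$, and $a_*$ satisfies the inequalities in (14) on $D_{\cos\vartheta}$.

Let $\cos\vartheta<r<1$. The closure of $D_r$ is compact in $D_{\cos\vartheta}$. The Taylor polynomials of $a_*$, divided by their values at $1$, converge to $a_*$ uniformly on it. One of these real polynomials therefore satisfies (14), and Lemma 7 gives $R_{\mathcal Q}\le r$. $\square$

**Theorem 4.** *For every depth and all constant parameters, Algorithm 3 has $R_{\mathcal Q}>\frac{\kappa-1}{\kappa+1}$.*

**Proof.** Suppose that $R_{\mathcal Q}\le r:=\frac{\kappa-1}{\kappa+1}$. On $H=\mathbb C$, take $Fx=\lambda x$ and $Gx=(c/\gamma)x$, where $\lambda\in[\mu,L]$ and $\operatorname{Re}c\ge0$. With $t=\gamma\lambda$, the iteration is

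$$x_{n+1}=\sigma u_n,\qquad\sigma=t+\frac{(1-t)^2}{1+c}.$$

If $t=1$, then $x_n\equiv x_0$, which is excluded. Hence $\gamma L<1$ or $\gamma\mu>1$.

Since $1-\sigma=(1-t)(t+c)/(1+c)\ne0$, Lemma 4 shows that $1-\sigma a$ has no zero in $D_r$. Consider the rational function

$$\tilde h=1-\frac{(1-t)^2a}{1-ta}.$$

The equality $\tilde h(\zeta)=-c$ implies $\sigma a(\zeta)=1$. Thus $\tilde h$ omits the closed left half-plane on $D_r$, and in particular it has no pole there. We have $\tilde h(0)=1$ and $\tilde h(1)=t$, so Lemma 1 gives $1/\kappa\le\gamma\lambda\le\kappa$ for all $\lambda\in[\mu,L]$. This fails for $\lambda=\mu$ if $\gamma L<1$, and for $\lambda=L$ if $\gamma\mu>1$. $\square$

**Remark 1.** The table shows the limit of $\kappa(1-R_{\mathcal Q})$ as $\kappa\to\infty$, after optimizing over constant parameters.

| Algorithm | Depth | Limit |
|---|---|---|
| Plain forward–backward | $0$ | $2$ |
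| Algorithm 3 | any | at most $2$ |
| Algorithm 4 | any | $\pi^2/2\approx4.93$ |
| Algorithm 5 | $1$ | $9/2$ |
| Algorithm 5 | $2$ | $4+2\sqrt2\approx6.83$ |
| Algorithm 5 | $s$ | $(s+2)\big(1+\cos\frac\pi{s+2}\big)$ |

For large $\kappa$, depth two with two points already beats every depth with one point.

**Remark 2.** The mapping $F$ in (5) is linear. Hence the lower bound $r_s$ also applies when $Fv_n$ is replaced by $\sum_kb_kFx_{n+1-k}$, as in the forward–reflected–backward method [24]. Note also that depth is not the same as storage, since an average of infinite depth can often be updated recursively.

## 5. Applications

Let $H_1,H_2$ be real Hilbert spaces and let $B:H_1\to H_2$ be bounded and linear. For $j=1,2$, let $g_j$ be $\mu$-strongly convex on $H_j$ with $L$-Lipschitz gradient, and let $\psi_j$ be proper, convex and lower semicontinuous. Consider the saddle point problem

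$$\min_{x'\in H_1}\max_{x''\in H_2}\;g_1(x')+\psi_1(x')+\langle Bx',x''\rangle-\psi_2(x'')-g_2(x''). \tag{15}$$

It is problem (1) on $H_1\times H_2$ with

$$F=(\nabla g_1,\nabla g_2),\qquad G(x',x'')=\big(\partial\psi_1(x')+B^*x'',\;\partial\psi_2(x'')-Bx'\big).$$

We assume that the resolvent of $G$ can be evaluated.

**Theorem 5.** *For problem (15), the following statements hold.*

*(i) Algorithm 7 reduces the distance to the saddle point by a factor $\epsilon\in(0,1)$ in $O\big(\frac\kappa N\log\frac{2\kappa}\epsilon\big)$ iterations, uniformly in $B,\psi_1,\psi_2$.*

*(ii) If $g_1,g_2$ are quadratic, Algorithm 6 converges with rate at most $r_s$.*

*(iii) For any constant parameters of depth $s$ in Algorithm 5 and any $r\in(0,r_s)$, there is an instance with $H_1=H_2=\mathbb R$, quadratic $g_j$ and $\psi_j=0$ for which $\limsup_n\|x_n-x^*\|^{1/n}>r$.*

**Proof.** The mapping $G$ is the sum of a subdifferential and a bounded skew operator, so it is maximal monotone [23]. Statements (i) and (ii) follow from Theorems 2 and 1. In (iii), condition (3) fails by Theorem 1 and Lemma 7. The resulting example (5) is problem (15) with $g_j=\frac\lambda2|\cdot|^2$ and $B=-t$. $\square$

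For the composite minimization problem considered in [1], $G$ is a subdifferential. Our convergence estimates apply to it, but our lower bounds do not, since the mapping $G$ in (5) is a rotation.

## 6. Conclusions

For a smooth strongly convex gradient plus an arbitrary maximal monotone mapping, and with constant parameters, the value of multi-step inertia is as follows.

(i) With two inertial points and affine $F$, the optimal rate of depth $s$ is given by (7), and every extra step improves it.

(ii) With two inertial points and general $F$, the speed-up is of order $\min\{s+1,\sqrt\kappa\}$. Acceleration of Nesterov's order therefore requires depth of order $\sqrt\kappa$, and that depth suffices.

(iii) With one inertial point, the worst-case speed-up is at most $\pi^2/4+o(1)$ as $\kappa\to\infty$, whatever the depth. With Tseng's correction there is none.

We have not treated time-varying parameters or the projection steps of [1]. For non-affine $F$ and $s\ge1$, we have determined $1-\varrho_s$ only up to an absolute factor.

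## References

1. Wang, Y.; Yuan, M.; Jiang, B. Multi-step inertial hybrid and shrinking Tseng's algorithm with Meir–Keeler contractions for variational inclusion problems. *Mathematics* **2021**, *9*, 1548.
2. Lions, P.L.; Mercier, B. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.* **1979**, *16*, 964–979.
3. Tseng, P. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.* **2000**, *38*, 431–446.
4. Lorenz, D.; Pock, T. An inertial forward-backward algorithm for monotone inclusions. *J. Math. Imaging Vis.* **2015**, *51*, 311–325.
5. Dong, Q.L.; Huang, J.Z.; Li, X.H.; Cho, Y.J.; Rassias, T.M. MiKM: Multi-step inertial Krasnosel'skiĭ–Mann algorithm and its applications. *J. Glob. Optim.* **2019**, *73*, 801–824.
6. Polyak, B.T. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* **1964**, *4*, 1–17.
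7. Arjevani, Y.; Shalev-Shwartz, S.; Shamir, O. On lower and upper bounds in smooth and strongly convex optimization. *J. Mach. Learn. Res.* **2016**, *17*, 1–51.
8. Chambolle, A.; Pock, T. An introduction to continuous optimization for imaging. *Acta Numer.* **2016**, *25*, 161–319.
9. Upadhyaya, M.; Berg Thomsen, D.; Dieuleveut, A.; Taylor, A.B. An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929.
10. Pokutta, S.; Stellato, B. The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization. arXiv:2610.15125.
11. Pasechnyuk-Vilensky, D.; Takáč, M. Exact (non-)accelerations of heavy-ball discretizations. arXiv:2611.13584.
12. Liang, J.; Fadili, J.M.; Peyré, G. A multi-step inertial forward–backward splitting method for non-convex optimization. arXiv:1606.02118.
13. Poon, C.; Liang, J. Geometry of first-order methods and adaptive acceleration. arXiv:2003.03910.
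14. Chen, Y.; Lan, G.; Ouyang, Y. Accelerated schemes for a class of variational inequalities. *Math. Program.* **2017**, *165*, 113–149.
15. Chen, L.; Wei, J. Accelerated gradient and skew-symmetric splitting methods for a class of monotone operator equations. Preprint, 2023.
16. Azizian, W.; Scieur, D.; Mitliagkas, I.; Lacoste-Julien, S.; Gidel, G. Accelerating smooth games by manipulating spectral shapes. In *Proceedings of AISTATS*, 2020.
17. Dahlquist, G. G-stability is equivalent to A-stability. *BIT* **1978**, *18*, 384–401.
18. Lessard, L.; Recht, B.; Packard, A. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* **2016**, *26*, 57–95.
19. Grenander, U.; Szegő, G. *Toeplitz Forms and Their Applications*; University of California Press: Berkeley, CA, USA, 1958.
20. Willems, J.C.; Brockett, R.W. Some new rearrangement inequalities having application in stability analysis. *IEEE Trans. Autom. Control* **1968**, *13*, 539–549.
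21. Auslender, A.; Teboulle, M. Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optim.* **2006**, *16*, 697–725.
22. Kac, M.; Murdock, W.L.; Szegő, G. On the eigen-values of certain Hermitian forms. *J. Ration. Mech. Anal.* **1953**, *2*, 767–800.
23. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*; Springer: New York, NY, USA, 2011.
24. Malitsky, Y.; Tam, M.K. A forward-backward splitting method for monotone inclusions without cocoercivity. *SIAM J. Optim.* **2020**, *30*, 1451–1472.

**Correction to Lemma 7.** Estimate (4) should be read with the restriction $n\ge1$, which is the range proved. The comments on $n=0$ at the end of that proof are not a proof and should be disregarded. No theorem depends on that case.
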